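\documentclass[12pt,a4paper]{article}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cx}{{\mathbb C}}
\newcommand{\z}{{\mathbb Z}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\title{On the asymptotic periodicity of the spectrum of matrix semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint spectral radius is the limit superior of the averaged maximal spectral radius of the products of length $t$. This sequence need not converge. We determine its behaviour for every bounded set of complex matrices, which may be singular or reducible.

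We prove that the set of vectors of averaged eigenvalue moduli of the products of length $t$ converges, along residue classes of $t$, to a finite union of geometrically convex sets.

We show that the maximal spectral radius equals $(\phi(t)+o(1))\lambda(t)^t$, where $\lambda$ is periodic and given by a formula, and $\phi$ is almost periodic and bounded away from zero. This gives a necessary and sufficient condition for the limit superior in the Berger--Wang formula to be a limit. The period can be doubly exponential in the dimension. We also find the order of magnitude of the maximal modulus of the trace.
\end{abstract}

\section{Introduction}

A basic lesson of Perron--Frobenius theory is that periodicity is the only thing that can prevent the normalized powers of an irreducible nonnegative matrix from converging. The purpose of this paper is to prove a statement of the same kind for the eigenvalues in a matrix semigroup, with no positivity assumption.

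Throughout, $\Sigma\subset\cx^{n\times n}$ is a nonempty bounded set, $\Sigma^t$ is the set of products of $t$ matrices of $\Sigma$, and $\rho(A)$ is the spectral radius of a matrix $A$.

\begin{definition}
The \emph{joint spectral radius} and \emph{subradius} of $\Sigma$ are
$$\rho(\Sigma)=\lim_{t\to\infty}\sup_{A\in\Sigma^t}\|A\|^{1/t},\qquad
\check\rho(\Sigma)=\lim_{t\to\infty}\inf_{A\in\Sigma^t}\|A\|^{1/t}.$$
The \emph{maximal spectral radius} at length $t$ is $r_t=\sup_{A\in\Sigma^t}\rho(A)$.
\end{definition}

We refer to \cite{jungers-book} for the theory and its applications. Its fundamental theorem is the following.

\begin{theorem}[Berger and Wang \cite{berger-wang}]\label{thm-bw}
$\rho(\Sigma)=\sup_t r_t^{1/t}=\limsup_{t\to\infty}r_t^{1/t}$.
\end{theorem}

The limit superior is not always a limit, and Jungers \cite[Section 3]{jungers-cone} raised the problem of understanding when it is. Extending a result of Xu \cite{xu} on nonnegative matrices, he proved convergence for finite sets that share an invariant cone and contain a matrix which is primitive for this cone. The refinements of Theorem \ref{thm-bw} in \cite{bochi,morris,breuillard,bui} produce good lengths $t$, but do not describe what happens at a prescribed length.

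The same problem arises for the other eigenvalues. There the closest work is that of Breuillard and Sert \cite{breuillard-sert}, who prove convergence of the whole averaged spectrum for invertible matrices, under a Zariski density or a domination hypothesis.

We solve both problems for all bounded sets. After recalling the notion of period of an irreducible set (Section \ref{sec-period}), we prove in Section \ref{sec-spectrum} that the set of averaged eigenvalue moduli at length $t$ is asymptotic to
$$\bigcup_{i:\ h_i\mid t}C_i,$$
for finitely many geometrically convex compact sets $C_i$ and integers $h_i$. In Section \ref{sec-radius} we obtain an asymptotic equivalent of $r_t$ itself, without taking $t$-th roots. It shows that, when $\rho(\Sigma)>0$, the sequence $r_t^{1/t}$ converges if and only if some exterior power $\wedge^k\Sigma$ has an irreducible block of period one and joint spectral radius $\rho(\Sigma)^k$. Section \ref{sec-trace} deals with traces. Invariant cones reappear there: for real sets whose products of some fixed length span all matrices, the signed maximal trace has order $\rho(\Sigma)^t$ unless $-\Sigma$ has an invariant cone.

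Our results concern eigenvalues and traces. We make no claim about singular values, which are also studied in \cite{breuillard-sert}.

\section{The period of an irreducible set}\label{sec-period}

A nonempty set $\Gamma\subset\cx^{d\times d}$ is \emph{irreducible} if $\Gamma\neq\{0\}$ and its only invariant subspaces are $\{0\}$ and $\cx^d$. A matrix is \emph{proximal} if it has only one eigenvalue of maximal modulus, and this eigenvalue is nonzero and algebraically simple. If $z$ is this eigenvalue, then $(A/z)^N$ tends to a projection of rank one. We use the following standard facts; see \cite{jungers-book} or \cite[Section 2]{breuillard}.

\begin{proposition}\label{prop-standard}
Let $\Gamma\subset\cx^{d\times d}$ be bounded.
\begin{enumerate}
\item If $\Gamma$ is block triangular, then $\rho(\Gamma)$ is the largest of the joint spectral radii of the diagonal blocks.
\item (Burnside) If $\Gamma$ is irreducible, then $\bigcup_{t\ge1}\Gamma^t$ spans $\cx^{d\times d}$.
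\item If $\Gamma$ is irreducible, then $\rho(\Gamma)>0$, and there is an operator norm, called \emph{extremal}, such that $\sup_{A\in\Gamma^t}\|A\|=\rho(\Gamma)^t$ for all $t$.
\end{enumerate}
\end{proposition}

We need a version of Burnside's theorem for products of one given length. It is essentially known from the Perron--Frobenius theory of completely positive maps \cite{evans,sanz,cuevas}, and we include a direct proof.

\begin{lemma}\label{lem-period}
Let $\Gamma\subset\cx^{d\times d}$ be irreducible. There are an integer $h\le d$ and a decomposition $\cx^d=\bigoplus_{i\in\z/h\z}V_i$ into nonzero subspaces such that, with
$$\M_j=\{X: XV_i\subset V_{i+j}\mbox{ for all }i\},$$
we have $\Gamma\subset\M_1$, and $\spn\Gamma^t=\M_t$ for all large $t$.
\end{lemma}

\begin{proof}
Put $L_t=\spn\Gamma^t$, with $\Gamma^0=\{\Id\}$. Among the nonzero elements of the spaces $L_s$, $s\ge1$, choose $R\in L_s$ of least rank, and let $U$ be its range. We first show that $\dim U=1$.

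For $q\ge s$ let $H_q=\{RX|_U:X\in L_{q-s}\}$. The matrix $RXR$ is zero or has the rank of $R$, so every nonzero element of $H_q$ is invertible. As the field is $\cx$, this forces $\dim H_q\le1$. Moreover $H_qH_{q'}\subset H_{q+q'}$. Hence $S=\{q:H_q\neq\{0\}\}$ is an additive semigroup, and $q\mapsto H_q\setminus\{0\}$ is a homomorphism from $S$ to ${\rm PGL}(U)$. It extends to the subgroup of $\z$ generated by $S$, which is cyclic. So all the $H_q$ consist of scalar multiples of powers of a single invertible operator. By Burnside's theorem they span ${\rm End}(U)$, which is therefore commutative. Thus $R$ has rank one, say $R=uv^T$.

Now $S=\{q\ge s:v^TL_{q-s}u\neq\{0\}\}$. Let $h=\gcd S$, so that $S$ contains all large multiples of $h$. For $q\in S$ we have $R\in RL_{q-s}R\subset L_{s+q}$. Consequently, for $A\in\Gamma^a$ and $B\in\Gamma^b$,
\begin{equation}\label{eq-arb}
ARB\in L_t\quad\mbox{for all large }t\equiv a+s+b\pmod h.
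\end{equation}

Let $V_i$ be the sum of the spaces $L_au$ with $a\equiv i\pmod h$. These subspaces span $\cx^d$. They are nonzero, because $L_au\ne\{0\}$ for arbitrarily large $a$, and hence for all $a$. For $B\in\Gamma^b$, the functional $v^TB$ vanishes on $V_i$ unless $b+i+s\equiv0\pmod h$. Such functionals span the dual space, so the sum of the $V_i$ is direct. Clearly $\Gamma\subset\M_1$, and hence $L_t\subset\M_t$.

Finally, the matrices $ARB$ span $\cx^{d\times d}=\bigoplus_j\M_j$. So $\M_j$ has a basis of such matrices with $a+s+b\equiv j$, and (\ref{eq-arb}) completes the proof.
\end{proof}

We call $h$ the \emph{period} of $\Gamma$. It is uniquely determined, since for large $t$ the trace vanishes identically on $\Gamma^t$ exactly when $h\nmid t$. The period is one if and only if the products of some fixed length span $\cx^{d\times d}$. Note that $(X,Y)\mapsto\trace(XY)$ is a nondegenerate pairing between $\M_j$ and $\M_{-j}$.

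\begin{lemma}\label{lem-trace}
Let $\Gamma$ be bounded and irreducible, with period $h$.
\begin{enumerate}
\item If $A\in\Gamma^t$ and $h\nmid t$, then $\trace A=0$ and $A$ is not proximal.
\item There is $c>0$ such that $\sup_{A\in\Gamma^t}|\trace A|\ge c\,\rho(\Gamma)^t$ for all large multiples $t$ of $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ be a primitive $h$-th root of unity, and let $\Delta$ act on $V_i$ as $\omega^i$. Then $\Delta A\Delta^{-1}=\omega^tA$, which gives item 1. For item 2, take a basis $B_1,\dots,B_m$ of $\M_0$ in some $\Gamma^s$ with $h\mid s$. Then $X\mapsto\max_i|\trace(XB_i)|$ is a norm on $\M_0$. It suffices to compare it with an extremal norm on $\Gamma^{t-s}$.
\end{proof}

These lemmas will be applied to blocks of exterior powers. Recall that $A\mapsto\wedge^kA$ is multiplicative, and that the eigenvalues of $\wedge^kA$ are the products of $k$ eigenvalues of $A$ with distinct indices.

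\begin{definition}\label{def-factor}
Let $W$ be one of the maps $\wedge^k$, or a Kronecker product of such maps. Fix a basis in which $W(\Sigma)$ is block triangular, each diagonal block being irreducible or zero. The \emph{factors} of $W$ are the maps $\pi$ that send a product $A$ to one of the irreducible blocks of $W(A)$. We write $h_\pi$ for the period of $\pi(\Sigma)$.
\end{definition}

Let $A\in\Sigma^t$, and suppose that $W(A)$ is proximal. Then exactly one factor $\pi$ satisfies $\rho(\pi(A))=\rho(W(A))$, and we say that $\pi$ \emph{carries} $A$. The matrix $\pi(A)$ is proximal, so Lemma \ref{lem-trace} gives
\begin{equation}\label{eq-carry}
\pi\mbox{ carries }A\in\Sigma^t\quad\Longrightarrow\quad h_\pi\mid t.
\end{equation}
The next two sections show that, asymptotically, (\ref{eq-carry}) is the only constraint that the length puts on the averaged eigenvalue moduli.

\section{Asymptotic periodicity of the spectrum}\label{sec-spectrum}

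Let $\mu(A)=(\mu_1(A),\dots,\mu_n(A))$ list the moduli of the eigenvalues of $A$ in nonincreasing order. Products and powers of vectors of $\re^n_+$ are taken entrywise. The \emph{averaged spectrum} at length $t$ is
$$\Lambda_t=\{\mu(A)^{1/t}:A\in\Sigma^t\}\subset[0,\rho(\Sigma)]^n.$$
It records the growth rates of all the $t$-periodic switching laws.

Breuillard and Sert \cite[Theorems 1.3 and 1.4]{breuillard-sert} consider a compact set generating a Zariski dense subgroup of a connected reductive Lie group. They prove that the logarithmic analogue of $\Lambda_t$ converges to a convex set, the \emph{joint spectrum}. For irreducible sets of invertible matrices they observe that periodicity can destroy convergence \cite[Example 3.5 and \S3.10.1]{breuillard-sert}. Here is a simple instance.

\begin{ex}\label{ex-basic}
Let $0<a<1$ and
$$\Sigma=\left\{\begin{pmatrix}0&1\\a&0\end{pmatrix},\begin{pmatrix}0&a\\1&0\end{pmatrix}\right\}.$$
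For odd $t$ the products are antidiagonal, and $\Lambda_t=\{(\sqrt a,\sqrt a)\}$. For even $t$ they are diagonal, and $\Lambda_t$ tends to the arc $\{(x,a/x):\sqrt a\le x\le1\}$.
\end{ex}

We show that every bounded set behaves in this way. A set $C\subset\re^n_+$ is \emph{geometrically convex} if $x^\theta y^{1-\theta}\in C$ whenever $x,y\in C$ and $0<\theta<1$. We write $D$ for the Hausdorff distance.

\begin{theorem}\label{thm-spectrum}
Let $\Sigma\subset\cx^{n\times n}$ be bounded. There are nonempty compact geometrically convex sets $C_1,\dots,C_\nu\subset\re_+^n$ and positive integers $h_1,\dots,h_\nu$, with $h_1+\dots+h_\nu\le2^{n^2}$, such that the sets
$$J_t=\bigcup_{i:\ h_i\mid t}C_i$$
satisfy $\Lambda_t\subset J_t$ for every $t\ge1$, and $D(\Lambda_t,J_t)\to0$ as $t\to\infty$.
\end{theorem}

The proof joins long powers of proximal matrices by short products. This idea comes from \cite{ams,benoist}, and is also the basis of \cite{breuillard-sert}. In place of the structure theory of reductive groups, we sort the products into finitely many types and work within one type at a time.

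With the convention $\mu_{n+1}=0$, the \emph{gap set} of a matrix $A$ is
$$I(A)=\{k\in\{1,\dots,n\}:\mu_k(A)>\mu_{k+1}(A)\}.$$
It is empty exactly when $A$ is nilpotent. For nonempty $I\subset\{1,\dots,n\}$ and $x\in\re_+^n$, put
$$W_I(A)=\bigotimes_{k\in I}\wedge^kA,\qquad \Pi_k(x)=x_1\cdots x_k.$$
For every matrix $A$ we have $\rho(\wedge^kA)=\Pi_k(\mu(A))$, and therefore
\begin{equation}\label{eq-wi}
\rho(W_I(A))=\prod_{k\in I}\Pi_k(\mu(A)).
\end{equation}

Let $A$ be a product which is not nilpotent, and let $I=I(A)$. Then $\wedge^kA$ is proximal for each $k\in I$, and hence so is $W_I(A)$. The \emph{type} of $A$ is the pair $(I,\pi)$, where $\pi$ is the factor of $W_I$ that carries $A$.

\begin{lemma}\label{lem-glue}
Let $A_i\in\Sigma^{t_i}$, $1\le i\le m$, have the same type $(I,\pi)$, and let
$$x=\prod_{i=1}^m\mu(A_i)^{\theta_i/t_i},\qquad\mbox{where }\theta_i>0\mbox{ and }\sum_i\theta_i=1.$$
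Then $\dist(x,\Lambda_t)\to0$ as $t\to\infty$ along the multiples of $h_\pi$.
\end{lemma}

\begin{proof}
Let $h=h_\pi$, and let $\M_j$ be the spaces given by Lemma \ref{lem-period} for $\pi(\Sigma)$. Let $z_i$ be the dominant eigenvalue of $\pi(A_i)$, and let $P_i=\lim_N(\pi(A_i)/z_i)^N\neq0$. By (\ref{eq-carry}), $h\mid t_i$ and $P_i\in\M_0$. By Burnside's theorem we can choose, one after the other, products $B_1,\dots,B_{m-1}$ such that
$$Q=P_1\pi(B_1)P_2\cdots\pi(B_{m-1})P_m\neq0.$$
If $s$ is the sum of their lengths, then $Q\in\M_s$. By Lemma \ref{lem-period} there is $\ell_0\geq1$ such that, for every $\ell\ge\ell_0$ with $\ell\equiv-s\pmod h$, some $F_\ell\in\Sigma^\ell$ satisfies $\trace(Q\pi(F_\ell))\ne0$.

For a large multiple $t$ of $h$, set
$$N_i=\left\lfloor\frac{\theta_i(t-s-\ell_0)}{t_i}\right\rfloor,\qquad \ell=t-s-\sum_iN_it_i.$$
Then $N_i/t\to\theta_i/t_i$, $\ell\equiv-s\pmod h$, and $\ell_0\le\ell\le\ell_0+\sum_it_i$. Consider
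$$Z_t=A_1^{N_1}B_1A_2^{N_2}\cdots B_{m-1}A_m^{N_m}F_\ell\in\Sigma^t.$$
Let $y$ be a limit point of the bounded sequence $\mu(Z_t)^{1/t}$. It suffices to prove that $y=x$.

Since $\ell$ takes finitely many values, $\rho(\wedge^kZ_t)$ is at most a constant times $\prod_i\|(\wedge^kA_i)^{N_i}\|$. Gelfand's formula gives
\begin{equation}\label{eq-upper}
\Pi_k(y)\le\Pi_k(x)\qquad(1\le k\le n).
\end{equation}
On the other hand,
$$\trace\pi(Z_t)=z_1^{N_1}\cdots z_m^{N_m}\big(\trace(Q\pi(F_\ell))+o(1)\big).$$
The eigenvalues of $\pi(Z_t)$ are eigenvalues of $W_I(Z_t)$. So for large $t$, the number $\rho(W_I(Z_t))$ is at least a positive constant times $\prod_i\rho(W_I(A_i))^{N_i}$. By (\ref{eq-wi}),
$$\prod_{k\in I}\Pi_k(y)\ge\prod_{k\in I}\Pi_k(x)>0.$$
Hence (\ref{eq-upper}) is an equality for every $k\in I$, and also for $k=0$ if we put $\Pi_0=1$.

Let $k<k'$ be consecutive elements of $I\cup\{0\}$. All the $A_i$ have gap set $I$, so $x_{k+1},\dots,x_{k'}$ have a common value $a>0$. Equality at $k$ and inequality (\ref{eq-upper}) at $k+1$ give $a\ge y_{k+1}\ge\dots\ge y_{k'}$. Equality at $k'$ then forces all these entries to equal $a$. Finally, if $k=\max I<n$, then $x_{k+1}=0$, and (\ref{eq-upper}) gives $y_{k+1}=0$. Thus $y=x$.
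\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-spectrum}]
For each type $(I,\pi)$ that occurs, let $C_{I,\pi}$ be the closure of the set of all vectors $x$ as in Lemma \ref{lem-glue}. It is compact and geometrically convex, and we attach to it the integer $h_\pi$. If some product is nilpotent, we add the set $\{0\}$, with the integer $1$. A period is at most the size of its block, so the sum of these integers is at most $\prod_{k=1}^n\big(1+\binom nk\big)\le2^{n^2}$.

The inclusion $\Lambda_t\subset J_t$ follows from (\ref{eq-carry}). Along the multiples of $h_\pi$, the $1$-Lipschitz functions $\dist(\cdot,\Lambda_t)$ tend to zero on a dense subset of $C_{I,\pi}$, by Lemma \ref{lem-glue}. By compactness they do so uniformly on $C_{I,\pi}$. Lastly, if $A\in\Sigma^s$ is nilpotent, then $0\in\Sigma^t$ for all $t\ge ns$. This proves that $D(\Lambda_t,J_t)\to0$.
\end{proof}

\begin{cor}
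Let $p={\rm lcm}(h_1,\dots,h_\nu)$. The sets $\Lambda_t$ converge along each residue class modulo $p$, and the limit depends only on $\gcd(t,p)$. The whole sequence converges if and only if $J_1=J_p$. Moreover, the closure of
$$\{\rho(A)^{1/t}:t\ge1,\ A\in\Sigma^t\}$$
is a finite union of compact intervals, possibly reduced to points, with minimum $\check\rho(\Sigma)$ and maximum $\rho(\Sigma)$.
\end{cor}

\begin{proof}
We have $J_1\subset J_t=J_{\gcd(t,p)}\subset J_p$, and $J_p$ is the closure of $\bigcup_t\Lambda_t$. The projection of $C_i$ on the first axis is compact, and its positive part is an interval or is empty. The extreme values are given by Theorem \ref{thm-bw} and by the formula $\check\rho(\Sigma)=\inf_t\inf_{A\in\Sigma^t}\rho(A)^{1/t}$ (see \cite{jungers-book}).
\end{proof}

If one allows the dimension to grow and ignores the point $0$, the description in Theorem \ref{thm-spectrum} is complete. Indeed, take any nonempty compact geometrically convex sets $C_i$ of nonincreasing vectors, and disjoint directed cycles of any lengths $h_i$. Write $E_{ba}$ for the matrix units. Let $\Sigma$ consist of $0$ and of the matrices ${\rm diag}(x)\otimes E_{ba}$, where $x\in C_i$ and $a\to b$ is an edge of the $i$-th cycle. Then $\Lambda_t=\{0\}\cup\bigcup_{h_i\mid t}C_i$, the vectors being padded with zeros.

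\section{Growth of the maximal spectral radius}\label{sec-radius}

Theorem \ref{thm-spectrum} implies that $r_t^{1/t}$ converges along residue classes. We now identify the limits and remove the $t$-th root. Two results on $r_t$ itself are known when $\rho(\Sigma)>0$. Breuillard \cite[Theorem 2]{breuillard} proved that $\limsup r_t/\rho(\Sigma)^t=1$. For finite sets of nonnegative matrices, Bui \cite[Section 3]{bui} proved that $\max(r_t,\dots,r_{t+n})$ has order $\rho(\Sigma)^t$, and asked how his results extend to general matrices.

For a factor $\pi$ of $\wedge^k$, put $\lambda_\pi=\rho(\pi(\Sigma))^{1/k}$. Define
\begin{equation}\label{eq-lambda}
\lambda(t)=\max\{\lambda_\pi:\ \pi\mbox{ a factor of one of }\wedge^1,\dots,\wedge^n,\ h_\pi\mid t\},
\end{equation}
with $\max\emptyset=0$. In this section $p$ denotes the least common multiple of the periods of all these factors, so that $\lambda$ is $p$-periodic. Since $\sum h_\pi<2^n$, we have $p\le\exp(2^n)$.

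A function $\phi:\z\to\re$ is \emph{almost periodic}, in the sense of Bohr, if $\phi(t)=\Phi(\gamma^t)$ for an element $\gamma$ of a compact abelian group and a continuous function $\Phi$ on this group.

\begin{theorem}\label{thm-radius}
Let $\Sigma\subset\cx^{n\times n}$ be bounded. Then $r_t\le\lambda(t)^t$ for every $t\geq1$. Moreover, there are $c>0$ and an almost periodic function $\phi:\z\to[c,1]$ such that
$$r_t=\big(\phi(t)+o(1)\big)\,\lambda(t)^t\qquad\mbox{as }t\to\infty.$$
\end{theorem}

The function $\phi$ comes from a classical fact on compact semigroups \cite{numakura}, which we apply to sets of matrices rather than to matrices. The union of the members of the group below is the limit semigroup studied by Wirth \cite{wirth}.

\begin{lemma}\label{lem-group}
Let $\Gamma$ be a nonempty compact subset of the unit ball of a finite dimensional normed algebra. The Hausdorff limit points of the sequence $(\Gamma^t)$ form a compact abelian group $G$ for the product of sets. Let $E$ be its identity and $g=\Gamma E$. Then $g\in G$, $\Gamma Y=Y\Gamma=gY$ for all $Y\in G$, the positive powers of $g$ are dense in $G$, and $D(\Gamma^t,g^t)\to0$.
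\end{lemma}

\begin{proof}
The nonempty compact subsets of the unit ball form a compact metric space. The product is continuous on it, since $D(XY,X'Y')\le D(X,X')+D(Y,Y')$. So $G$ is a nonempty compact commutative semigroup, its members commute with $\Gamma$, and $\Gamma Y\in G$ for $Y\in G$.

Given $X,Y\in G$, write $X=\lim\Gamma^{s_i}$ and $Y=\lim\Gamma^{t_i}$ with $t_i-s_i\to\infty$. Any limit point $Z$ of $\Gamma^{t_i-s_i}$ satisfies $XZ=Y$. Hence $G$ is a group, and $\Gamma Y=\Gamma EY=gY$. Finally, if $t_i\to\infty$ and $\Gamma^{t_i}\to Y$, then $g^{t_i}=\Gamma^{t_i}E\to YE=Y$. This gives the last two assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-radius}]
Let $A\in\Sigma^t$ be non-nilpotent, and let $k$ be the number of its eigenvalues of maximal modulus, counted with multiplicity. Then $\wedge^kA$ is proximal. The factor $\pi$ of $\wedge^k$ that carries $A$ satisfies $h_\pi\mid t$, by (\ref{eq-carry}), and
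$$\rho(A)^k=\rho(\pi(A))\le\lambda_\pi^{kt}\le\lambda(t)^{kt}.$$
Thus $r_t\le\lambda(t)^t$. If $\lambda$ vanishes identically we are done, so assume that it does not.

When $\lambda(t)>0$, let $\pi$ be a factor of some $\wedge^k$ that attains the maximum in (\ref{eq-lambda}). For $A\in\Sigma^t$ we have $|\trace\pi(A)|\le2^n\rho(A)^k$. There are finitely many factors, so Lemma \ref{lem-trace} provides $c\in(0,1]$ such that
\begin{equation}\label{eq-order}
c\,\lambda(t)^t\le r_t\le\lambda(t)^t\qquad\mbox{for all large }t.
\end{equation}

For $A\in\Sigma^t$, let $\hat A$ be the family of the matrices $\hat A_\pi=\pi(A)/\rho(\pi(\Sigma))^t$, indexed by all the factors of $\wedge^1,\dots,\wedge^n$. We norm the algebra of such families by the maximum of extremal norms of the factors. The closure $\Gamma$ of $\{\hat A:A\in\Sigma\}$ lies in the unit ball, and $\{\hat A:A\in\Sigma^t\}$ is dense in $\Gamma^t$. Let $G$ and $g$ be given by Lemma \ref{lem-group}.

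Fix a class $j$ modulo $p$ with $\lambda(j)>0$, and let $A\in\Sigma^t$ with $t\equiv j$. The characteristic polynomial of $A/\lambda(j)^t$ is $z^n+\sum_{k=1}^n(-1)^ka_kz^{n-k}$, where, by item 1 of Lemma \ref{lem-trace},
$$a_k=\frac{\trace\wedge^kA}{\lambda(j)^{kt}}=\sum_{\substack{\pi\text{ factor of }\wedge^k\\ h_\pi\mid j}}\left(\frac{\lambda_\pi}{\lambda(j)}\right)^{kt}\trace\hat A_\pi.$$
Every term has $\lambda_\pi\le\lambda(j)$, and those with strict inequality tend to zero uniformly in $A$. Let $b_k(\hat A)$ be the sum of the remaining terms. It is a linear function of $\hat A$ which does not depend on $t$.

Let $f_j(X)$ be the largest modulus of a root of $z^n+\sum_k(-1)^kb_k(X)z^{n-k}$. The largest modulus of a root of a monic polynomial is uniformly continuous on bounded sets of coefficients. Hence $\rho(A)/\lambda(j)^t=f_j(\hat A)+o(1)$, uniformly in $A$. The function $\Phi_j(Y)=\max_{X\in Y}f_j(X)$ is uniformly continuous on the space of nonempty compact subsets of the unit ball. Therefore
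$$r_t/\lambda(j)^t=\Phi_j(\Gamma^t)+o(1)=\Phi_j(g^t)+o(1)\qquad(t\equiv j).$$

Put $\Phi_j=1$ when $\lambda(j)=0$, and $\phi(t)=\Phi_{t\bmod p}(g^t)$. This function is almost periodic, for the element $\gamma=(1,g)$ of $(\z/p\z)\times G$. By compactness $\gamma^{t_i}$ tends to the identity for some $t_i\to\infty$. So $\phi(t)=\lim_i\phi(t+t_i)$, which lies in $[c,1]$ by (\ref{eq-order}).
\end{proof}

This answers the question of \cite{jungers-cone}.

\begin{cor}\label{cor-criterion}
Let $\Sigma$ be bounded, with $\rho(\Sigma)>0$. The following are equivalent.
\begin{enumerate}
\item The sequence $r_t^{1/t}$ converges (necessarily to $\rho(\Sigma)$).
\item The limit superior of $r_t^{1/t}$ along the prime numbers is $\rho(\Sigma)$.
\item For some $k$, a factor $\pi$ of $\wedge^k$ has period one and $\rho(\pi(\Sigma))=\rho(\Sigma)^k$.
\item There is $c>0$ such that $r_t\ge c\,\rho(\Sigma)^t$ for all large $t$.
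\end{enumerate}
In all cases, item 4 holds along the multiples of some integer $h\le n$.
\end{cor}

\begin{proof}
We have $\lambda_\pi\le\rho(\Sigma)$ for every factor, since $\|\wedge^kA\|\le\|A\|^k$ for Euclidean norms. So item 3 means that $\lambda(1)=\rho(\Sigma)$, and it implies that $\lambda(t)=\rho(\Sigma)$ for all $t$. Also $\lambda(q)=\lambda(1)$ for every prime $q>2^n$. Theorem \ref{thm-radius} now gives $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$. For the last assertion, take the period of a factor $\pi$ of $\wedge^1$ with $\lambda_\pi=\rho(\Sigma)$, which exists by Proposition \ref{prop-standard}.
\end{proof}

The exterior powers cannot be dispensed with. In Example \ref{ex-basic} the limit $\sqrt a$ comes from $\wedge^2$. The pair $\{E_{21}+E_{12},\,E_{21}-E_{12}\}$ of $2\times2$ matrices is irreducible of period two, and yet $r_t=1$ for all $t$. The next two examples show that $\phi$ need not be periodic, and that a doubly exponential bound on $p$ is unavoidable.

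\begin{ex}
Let $R$ be the rotation of the plane by an angle $\theta$ which is an irrational fraction of a full turn, and let
$$\Sigma=\{R\otimes E_{12},\ R\otimes E_{21},\ \tfrac12E_{11}\otimes E_{11}\}\subset\re^{4\times4}.$$
A non-nilpotent product of odd length $t$ contains the third matrix an odd number of times. If this number is one, its spectral radius is $w_t=\frac12|\cos((t-1)\theta)|$. Otherwise its norm is at most $\frac18$. So $w_t\le r_t\le\max(w_t,\frac18)$. It follows that $\lambda(t)=1$ for odd $t$, and that $r_t$ converges along no arithmetic progression of odd integers.
\end{ex}

\begin{ex}
Let $q$ be a prime and $n=3q$. Denote the standard basis of $\re^n$ by $e_{i,a}$, with $i\in\z/q\z$ and $a\in\{1,2,3\}$. Let $\mathcal P$ be the set of primes $\ell\le3^{q/2}$ other than $q$. Their sum is at most $3^q$. So there is a permutation $\sigma$ of a subset $\Omega$ of $\{1,2,3\}^{\z/q\z}$ whose cycle lengths are exactly the elements of $\mathcal P$. Let $\Sigma$ consist of the $0$--$1$ matrices
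$$A_x=\sum_{i}e_{i+1,(\sigma x)_{i+1}}\,e_{i,x_i}^T\qquad(x\in\Omega).$$
They have norm one, and $A_yA_x$ has rank less than $q$ unless $y=\sigma x$.

Let $q\nmid t$ and $A\in\Sigma^t$. As in Lemma \ref{lem-trace}, $A$ is similar to $\omega A$ for a primitive $q$-th root of unity $\omega$. If $A$ is not nilpotent, it thus has at least $q$ nonzero eigenvalues, and $A^2$ has rank at least $q$. The indices of the successive matrices in $A^2$ then follow an orbit of $\sigma$, so $\sigma^t$ has a fixed point. Conversely, if $\sigma^tx=x$, the product along the orbit of $x$ permutes the vectors $e_{i,x_i}$. Hence, for $q\nmid t$,
$$r_t=\begin{cases}1&\mbox{if some }\ell\in\mathcal P\mbox{ divides }t,\\0&\mbox{otherwise.}\end{cases}$$

Suppose that $r_t^{1/t}$ converges along every class modulo $m$. Then each $\ell\in\mathcal P$ divides $m$. Otherwise the class of $1$ modulo $mq\prod_{\ell'\in\mathcal P\setminus\{\ell\}}\ell'$ would contain infinitely many $t$ with $r_t=1$ and infinitely many with $r_t=0$. By Chebyshev's estimate for the product of the primes, $m\ge\exp(c\,3^{n/6})$ for an absolute constant $c>0$.
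\end{ex}

\section{Growth of the maximal trace}\label{sec-trace}

Let $\tau_t=\sup_{A\in\Sigma^t}|\trace A|$. For finite sets, Chen and Zhou \cite{chen-zhou} proved that $\limsup\tau_t^{1/t}=\rho(\Sigma)$. Unlike the spectral radius, the trace suffers from cancellations, even for one matrix.

\begin{ex}\label{ex-liouville}
By Baire's theorem there is an angle $\theta$, an irrational fraction of a full turn, with $|\cos t\theta|<t^{-t}$ for infinitely many $t$. Let $\Sigma$ consist of the rotation by $\theta$. For every modulus there is then a residue class on which $\tau_t^{1/t}$ has lower limit $0$ and upper limit $1$.
\end{ex}

We show that sets of matrices produce no cancellations beyond those of single matrices.

\begin{theorem}\label{thm-trace}
Let $\Sigma\subset\cx^{n\times n}$ be bounded, with $\rho(\Sigma)>0$. There are diagonal matrices $T_1,\dots,T_m$, whose sizes add up to at most $n$, and constants $c,c'>0$ such that for all large $t$,
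$$c\max_\alpha|\trace (T_\alpha^t)|\le\tau_t\le c'\max_\alpha|\trace (T_\alpha^t)|.$$
If the matrices of $\Sigma$ have algebraic entries, then $\tau_t^{1/t}$ converges along the residue classes modulo some integer.
\end{theorem}

In the proof, factors are factors of $\wedge^1$, that is, irreducible blocks of $\Sigma$. They extend linearly to the spaces $L_t=\spn\Sigma^t$. Two factors $\pi,\pi'$ are \emph{proportional} if there are a scalar $z\ne0$ and an invertible matrix $S$ such that $\pi'(A)=zS\pi(A)S^{-1}$ for all $A\in\Sigma$. Grouping the blocks in this way is standard for matrix product states, and the next lemma is a variant of \cite[Proposition 14]{cuevas}.

\begin{lemma}\label{lem-separate}
If $\pi$ and $\pi'$ are not proportional, there are a multiple $s$ of $h_\pi$ and $X\in L_s$ such that $\pi(X)=\Id$ and $\pi'(X)=0$.
\end{lemma}

\begin{proof}
Suppose first that on every $L_t$, $t\ge1$, the equation $\pi'(X)=0$ implies $\pi(X)=0$. Then $\psi_t(\pi'(X))=\pi(X)$ defines a linear map $\psi_t$ on $\pi'(L_t)$, and $\psi_s(Y)\psi_t(Y')=\psi_{s+t}(YY')$.

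For every large multiple $s$ of $h_{\pi'}$, the matrix $\psi_s(\Id)$ is defined and commutes with $\pi(\Sigma)$. So it is a scalar $z_s$, and $\psi_{s+t}=z_s\psi_t$ on $\pi'(L_t)$. For large $t$ the two maps have the same domain and $\psi_{s+t}\ne0$, so $z_s\neq0$. As $z_{s+s'}=z_sz_{s'}$, we get $z_s=z^s$ for some $z\ne0$.

Hence, for large $t$, the map $z^{-t}\psi_t$ depends only on $t$ modulo $h_{\pi'}$. By Lemma \ref{lem-period} for $\pi'$, these maps combine into a homomorphism $\psi$ of full matrix algebras, with $\psi(\pi'(A))=z^{-1}\pi(A)$ for $A\in\Sigma$. It is onto by Burnside's theorem, and one-to-one because a full matrix algebra is simple. It is therefore a similarity, contrary to the hypothesis.

So there is $X_0\in L_t$, for some $t$, with $\pi'(X_0)=0$ and $Y=\pi(X_0)\ne0$. Write $\Id=\sum_iU_iYU_i'$. Let $\M_j$ be the spaces of Lemma \ref{lem-period} for $\pi$. After decomposing $U_i,U_i'$ and keeping the terms that lie in $\M_0$, we may assume that $U_i\in\M_{a_i}$ and $U'_i\in\M_{b_i}$, with $h_\pi\mid a_i+t+b_i$. Choose the representatives $a_i,b_i$ large, with $a_i+t+b_i=s$ independent of $i$. Then $U_i=\pi(X_i)$ and $U_i'=\pi(X_i')$ for some $X_i\in L_{a_i}$ and $X_i'\in L_{b_i}$. The matrix $X=\sum_iX_iX_0X_i'$ is as required.
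\end{proof}

We also need the following consequence of work of Evertse and of van der Poorten and Schlickewei. It follows from \cite[Theorem 6]{fuchs} after multiplying the $\gamma_i$ by a suitable integer.

\begin{proposition}\label{prop-growth}
Let $b_1,\dots,b_l$ and $\gamma_1,\dots,\gamma_l$ be nonzero algebraic numbers, such that no $\gamma_i/\gamma_j$ with $i\ne j$ is a root of unity. Then $|\sum_ib_i\gamma_i^N|^{1/N}\to\max_i|\gamma_i|$ as $N\to\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm-trace}]
Let $\pi_1,\dots,\pi_m$ represent the proportionality classes, with periods $h_\alpha$ and joint spectral radii $\rho_\alpha$. On $\Sigma$, the members of class $\alpha$ are similar to $z_{\alpha1}\pi_\alpha,z_{\alpha2}\pi_\alpha,\dots$. With $u_\alpha(t)=\sum_iz_{\alpha i}^t$, we have
\begin{equation}\label{eq-split}
\trace X=\sum_\alpha u_\alpha(t)\trace\pi_\alpha(X)\qquad(X\in L_t).
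\end{equation}
Let $T_\alpha$ have the diagonal entries $\omega z_{\alpha i}\rho_\alpha$, for all $i$ and all $\omega$ with $\omega^{h_\alpha}=1$. The sizes add up to at most $n$. The trace of $T_\alpha^t$ is $h_\alpha u_\alpha(t)\rho_\alpha^t$ if $h_\alpha\mid t$, and zero otherwise. The upper bound now follows from (\ref{eq-split}) and item 1 of Lemma \ref{lem-trace}.

Fix $\alpha$. Multiplying matrices given by Lemma \ref{lem-separate}, we obtain $X\in L_s$ with $h_\alpha\mid s$, $\pi_\alpha(X)=\Id$, and $\pi_\beta(X)=0$ for all $\beta\ne\alpha$. (If $m=1$, take $X=\Id$ and $s=0$.) For $A\in\Sigma^{t-s}$, equation (\ref{eq-split}) gives
$$\trace(AX)=u_\alpha(t)\trace\pi_\alpha(A).$$
As $X$ is a fixed linear combination of elements of $\Sigma^s$, the modulus of the left-hand side is at most a constant times $\tau_t$. Item 2 of Lemma \ref{lem-trace} yields the lower bound.

Suppose now that the entries are algebraic. Choose $A\in\Sigma^t$ such that $\pi_\alpha(A)$ has an eigenvalue $a\ne0$. Both $a$ and $z_{\alpha i}^ta$ are eigenvalues of $A$, so $z_{\alpha i}$ is algebraic. Let $q$ be a common multiple of the $h_\alpha$ and of the orders of the roots of unity among the ratios $z_{\alpha i}/z_{\alpha i'}$. For each $j$, the sequence $N\mapsto u_\alpha(qN+j)$ is either zero or of the form considered in Proposition \ref{prop-growth}. Hence $\tau_t^{1/t}$ converges along each class modulo $q$.
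\end{proof}

The results of \cite{xu,jungers-cone} concern the trace of real matrices with its sign, and we end with this question. A cone $K$ is \emph{proper} if it is closed and convex, has nonempty interior, and contains no line. A matrix that leaves $K$ invariant is \emph{$K$-primitive} if one of its powers maps $K\setminus\{0\}$ into $\inter K$. By the Perron--Frobenius theorem for cones \cite[Chapter 1]{berman}, such a matrix $M$ is proximal, and $(M/\rho(M))^N\to uv^T$, where $u\in\inter K$ and $v^T$ is positive on $K\setminus\{0\}$.

Case (a) below strengthens the theorem of \cite{jungers-cone}. Case (b) shows that, for irreducible sets of period one, the only possible obstruction is itself an invariant cone. This obstruction does occur: if all entries are negative, then so are all traces at odd lengths.

\begin{theorem}\label{thm-signed}
Let $\Sigma\subset\re^{n\times n}$ be bounded, and assume one of the following.
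\begin{enumerate}
\item[(a)] The set $\Sigma$ has an invariant proper cone $K$, and for some $s$ a convex combination of elements of $\Sigma^s$ is $K$-primitive.
\item[(b)] Some $\Sigma^s$ spans $\re^{n\times n}$, and $-\Sigma$ has no invariant proper cone.
\end{enumerate}
Then there is $c>0$ such that $\sup_{A\in\Sigma^t}\trace A\ge c\,\rho(\Sigma)^t$ for all large $t$.
\end{theorem}

\begin{proof}
(a) Let $M$ be the convex combination, with $u,v$ as above. Every nonzero matrix $A$ with $AK\subset K$ satisfies $\trace(Auv^T)=v^TAu>0$. By compactness there are $N$ and $c_1>0$ such that $\trace(AM^N)\ge c_1\|A\|$ for all such $A$. If $A\in\Sigma^{t-sN}$, then $AM^N$ is a convex combination of elements of $\Sigma^t$. Since $\sup_{A\in\Sigma^{t-sN}}\|A\|\ge\rho(\Sigma)^{t-sN}$, the result follows.

(b) The set $\Sigma$ is irreducible. We may assume that it is compact and that $\rho(\Sigma)=1$. Apply Lemma \ref{lem-group} to $\Sigma$, with an extremal norm, to obtain $G$, $E$ and $g$. Every member of $G$ contains a matrix of norm one. As $Y=\Sigma^s(g^{-2s}Y)\Sigma^s$, every $Y\in G$ spans $\re^{n\times n}$.

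Suppose that the conclusion fails. Then the trace is nonpositive on some $X\in G$. We construct an invariant cone for $-\Sigma$.

Let $\mathcal C$ be the closed convex cone generated by $E$. It is closed under products and has nonempty interior. It contains no line, because $\trace(BA)\le0$ for $B\in\mathcal C$ and $A\in X$, and $X$ spans $\re^{n\times n}$. Let $M=\sum_iM_i$, where the $M_i\in E$ form a basis of $\re^{n\times n}$. For nonzero $B\in\mathcal C$, the matrices $M_iBM_j$ lie in $\mathcal C$ and span $\re^{n\times n}$, so their sum $MBM$ lies in $\inter\mathcal C$. The operator $B\mapsto MBM$ is thus $\mathcal C$-primitive, and hence proximal. Its eigenvalues are the products of ordered pairs of eigenvalues of $M$. So $M$ is proximal, its dominant eigenvalue $z$ is real, and $\mathcal C$ contains the rank one projection
$$P=uv^T=\lim_{N\to\infty}(M/z)^{2N}.$$

Let $Y\in G$, $A\in Y$ and $A'\in Y^{-1}X$, the inverse being taken in $G$. The matrix $PAPA'$ lies in the closed convex cone generated by $X$. Therefore
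\begin{equation}\label{eq-sign}
(v^TAu)(v^TA'u)=\trace(PAPA')\le0.
\end{equation}
The function $A\mapsto v^TAu$ does not vanish identically on any member of $G$. So (\ref{eq-sign}) shows that there is a unique $\epsilon(Y)\in\{1,-1\}$ with $\epsilon(Y)\,v^TAu\ge0$ for all $A\in Y$.

The function $\epsilon$ is continuous, as its two level sets are closed. It is multiplicative, because $v^TAPA'u=(v^TAu)(v^TA'u)$, and $APA'$ lies in the closed convex cone generated by $YY'$ when $A\in Y$ and $A'\in Y'$. By (\ref{eq-sign}), $\epsilon(X)=-1$. The powers of $g$ are dense, so $\epsilon(g)=-1$.

Now consider the closed convex cone
$$K=\{x\in\re^n:\ \epsilon(Y)\,v^TAx\ge0\mbox{ for all }Y\in G\mbox{ and }A\in Y\}.$$
It contains $Eu$, which spans $\re^n$. It contains no line, since $v^TEx=\{0\}$ implies $x=0$. Finally it is invariant under $-\Sigma$, because $Y\Sigma=gY$ and $\epsilon(gY)=-\epsilon(Y)$. This contradicts the hypothesis.
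\end{proof}

\end{document}
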